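# Replacing Color Refinement with Walks: Pathwidth $n/(\log n)^{1+o(1)}$ Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks count homomorphisms from trees. Aggregation over colored walks, including its higher-order variants, counts homomorphisms from graphs of bounded pathwidth. We determine how much pathwidth is needed to replace message passing on graphs with $n$ vertices. The answer is $n/\log n$, up to a factor $O(\log\log n)$ in either direction. First, we construct graphs of bounded degree that color refinement distinguishes, but that have equal homomorphism counts from every graph of pathwidth below $\Omega(n/(\log n\log\log n))$. Second, we show that any two graphs distinguished by color refinement are separated by a graph of treedepth $O(n\log\log n/\log n)$. A sublinear upper bound also holds for every fixed dimension of the Weisfeiler–Leman algorithm. As a consequence, a stack of global walk aggregations matches message passing only if its order times its depth is nearly linear in $n$. An equivariant weighted automaton with low-degree weights needs $2^{\Omega(n/\log n)}$ states to match it.

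## 1 Introduction

A neural architecture on graphs can be described by the patterns that it is able to count. For message-passing graph neural networks (MPGNNs), these patterns are trees. MPGNNs have the distinguishing power of color refinement [Xu et al., 2019; Morris et al., 2019], and color refinement has that of homomorphism counts from trees [Dvořák, 2010; Dell et al., 2018].

Černý [2025] proposed to replace message passing (MP) with an aggregation over colored walks, computed by a weighted automaton. This aggregation counts homomorphisms from caterpillars of bounded height. Walks on tuples of vertices extend the correspondence to all graphs of bounded pathwidth [Černý, 2026]. Such invariants are linear-algebraic and can be compared in polylogarithmic parallel time [Černý and Seppelt, 2026], whereas color refinement is P-complete [Grohe, 1999].

No fixed height and no fixed pathwidth recovers MP on all graphs. This says little about inputs of a given size. A tree on $n$ vertices has pathwidth $O(\log n)$, and the standard separating examples, which are built over trees, give only a logarithmic lower bound. They leave open that a slowly growing order of walks already subsumes MP. *We ask for the price of the replacement: how much pathwidth captures message passing on all graphs with $n$ vertices?*

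Say that $F$ *separates* $G$ and $H$ if $\hom(F,G)\ne\hom(F,H)$. Let $\mathrm{pw}_k(n)$ be the least $p$ such that any two $n$-vertex graphs distinguished by the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) are separated by a graph of pathwidth at most $p$. Define $\mathrm{td}_k(n)$ in the same way with treedepth. Color refinement is the case $k=1$. The separating graph may contain cycles and may be arbitrarily large.

**Theorem 1.1.** *There is a constant $C$ such that, for all sufficiently large $n$,*
$$\frac{n}{C\,\log n\,\log\log n}\;\le\;\mathrm{pw}_1(n)\;<\;\mathrm{td}_1(n)\;\le\;\frac{C\,n\log\log n}{\log n}.$$

Our contributions are the following.

1. We prove the lower bound, with uncolored graphs of bounded degree (Section 3, Theorem 3.4). The main step is a sparse parity circuit whose input cannot be switched without violating a nearly linear number of gates at once (Appendix A).
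2. We prove the upper bound for all graphs (Section 4, Theorem 4.1). In logical terms, additional variables reduce the quantifier depth of color refinement by almost a factor $\log n$ (Appendix B). The argument extends to a sublinear bound for every fixed $k$ (Appendix C).
3. We derive unconditional lower bounds for stacked walk aggregations and for equivariant weighted automata (Section 5, Appendix D).

## 2 Preliminaries

Graphs are finite, undirected and simple. Logarithms have base two, and $|v|$ is the Hamming weight of a vector $v$ over $\mathbb F_2$. The neighborhood of a vertex $x$ is $N(x)$.

**Pathwidth and treedepth.** A *path decomposition* of $F$ is a sequence of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty interval. The pathwidth $\mathrm{pw}(F)$ is the least possible maximum bag size, minus one. The treedepth $\mathrm{td}(F)$ is the least number of levels of a rooted forest on $V(F)$ in which every edge of $F$ joins a vertex to an ancestor. Listing the root-to-leaf paths in depth-first order gives $\mathrm{pw}(F)<\mathrm{td}(F)$. This proves the middle inequality of Theorem 1.1.

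**Color refinement.** A partition of the vertices is *equitable* if vertices in the same class have equally many neighbors in every class. Color refinement computes the coarsest equitable partition that refines the vertex colors, if there are any. Its classes are the *stable colors*. It distinguishes $G$ and $H$ if some stable color of $G\sqcup H$ has different multiplicities in the two graphs.

**The bijective game.** The game is played on two possibly colored graphs. In each round, Duplicator chooses a bijection $f\colon V(G)\to V(H)$, and Spoiler pebbles a pair $(v,f(v))$. Thus Spoiler can pebble any vertex of either graph. He wins if no bijection exists or the pebbled pairs fail to preserve equality, colors or adjacency. We write $D(G,H)$ for the number of rounds he needs. In the *$q$-pebble* variant, play is unbounded, at most $q$ pairs are pebbled at a time, and Spoiler may lift a pair before each round. We use three known facts.

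- **(F1)** Spoiler wins within $d$ further rounds if and only if a formula of first-order logic with counting, of quantifier depth at most $d$, distinguishes the two pebbled tuples [Hella, 1996].
- **(F2)** Two uncolored graphs are distinguished by such a sentence of depth at most $d$ if and only if a graph of treedepth at most $d$ separates them [Grohe, 2020].
- **(F3)** $k$-WL distinguishes two colored graphs if and only if Spoiler wins the $(k+1)$-pebble game [Cai et al., 1992; Hella, 1996].

## 3 Constructing Graphs that Walks Cannot Separate

A path decomposition reads a source graph one vertex at a time. On the graphs constructed in this section, reading a separating graph amounts to switching a circuit one node at a time. Part I defines the cost of such a switch, Part II builds circuits on which the cost is high, and Part III turns them into graphs. Full proofs are in Appendix A.

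### 3.1 Part I: Parity Circuits

A *parity circuit* is a directed acyclic graph with designated *inputs*, which have no predecessors. All other nodes are *gates*. A *configuration* $z$ assigns a bit to every node. A gate $g$ is a *fault* of $z$ if $z[g]$ differs from the sum over $\mathbb F_2$ of the values of its predecessors.

A configuration is determined by its input values and its set of faults. The fault set of $z+z'$ is the symmetric difference of the fault sets of $z$ and $z'$.

A circuit with one input has exactly two fault-free configurations, $0$ and $z^*$. Its *barrier* is the least $b$ for which some sequence leads from $0$ to $z^*$, changes at most one bit per step, and never has more than $b$ faults.

**Theorem 3.1.** *For every sufficiently large $L$, there is a parity circuit with one input, $O(2^LL\log L)$ nodes, and barrier at least $2^L$. Its fan-in and fan-out are bounded by an absolute constant.*

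### 3.2 Part II: Rigid Modules

Following Paul, Tarjan and Celoni [1977], we double the barrier by composing two copies of a smaller circuit. Their pebbling argument does not carry over, because parity computations can cancel. One copy may also borrow the entire fault budget for a while and return in a different internal state. We therefore use an inductive property that permits arbitrary jumps inside a circuit.

Fix $\delta=10^{-4}$. A *module of width $N$* is a parity circuit with a list $X$ of $N$ inputs and a list $Y$ of at most $N$ distinct output nodes. For configurations $z_0,\dots,z_T$ and a list $Z$ of nodes, write
$$d_Z(t,t')=|z_t[Z]+z_{t'}[Z]|.$$
The module is *$f$-rigid* if every sequence of configurations with fewer than $f$ faults each satisfies
$$\Big(d_X(t-1,t)\le\delta N\text{ and }d_Y(t-1,t)\le\delta N\text{ for all }t\Big)\;\Longrightarrow\;\Big(d_X(t,t')\le\delta N\text{ for all }t,t'\Big).$$

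**Lemma 3.2.** *Let $\lambda=\lceil800\ln(7L^2)\rceil$, and suppose $\lambda\le L$. For $0\le j\le L$, there is a $2^j$-rigid module of width $2^j\lambda$ with at most $2^j(3\lambda^2+\frac32\lambda j)$ nodes. Its fan-in and fan-out are bounded by an absolute constant.*

*Sketch of proof.* At every time, one of the two copies has fewer than half of the allowed faults. While this is the second copy, its rigidity holds the input and output of the first copy almost still. We may therefore delete the times at which the first copy has many faults, and apply its rigidity to the remaining sequence.

> With few faults, small steps of a rigid module cannot add up to a large change of its input. Each level of composition doubles the tolerated number of faults and adds only a constant number of sparse layers.

### 3.3 Part III: From Circuits to Graphs

Take a circuit whose only input $u_0$ has a successor. For a node $u$, let $\partial u$ consist of the successors of $u$, together with $u$ itself if it is a gate. Then
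$$g\text{ is a fault of }z\iff\sum_{u:\;g\in\partial u}z[u]=1.\tag{1}$$
Put $\kappa=\max_u|\partial u|$. For $b\in\mathbb F_2$, we define a graph $G_b$ in the manner of Cai, Fürer and Immerman [1992].

1. Every gate $g$ has a block of two vertices, $A_g=\{(g,0),(g,1)\}$.
2. Every node $u$ has a block $B_u$, with one vertex for each $\sigma\in\mathbb F_2^{\partial u}$ of prescribed coordinate sum. This sum is $b$ if $u=u_0$, and $0$ otherwise. The vertex $\sigma$ is adjacent to $(g,\sigma[g])$ for all $g\in\partial u$.
3. Every block has an *anchor* adjacent to all its vertices. The anchors form a path, in an order independent of $b$. We attach leaves so that the first anchor has degree $\Delta+1$ and all other anchors have degree $\Delta$. Here $\Delta$ is one more than the maximum degree before the leaves are attached.

We may also add the same number of isolated vertices to both graphs.

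**Lemma 3.3.** *Color refinement distinguishes $G_0$ and $G_1$. If $F$ separates them, then the barrier of the circuit is at most $\kappa\cdot\mathrm{pw}(F)$.*

**Theorem 3.4.** *For all sufficiently large $n$, there are two $n$-vertex graphs of degree $O(1)$ that color refinement distinguishes, and for which every separating graph has pathwidth $\Omega(n/(\log n\log\log n))$.*

> Color refinement settles the gates one after another and keeps all its results. A path decomposition must account for every fault in its current bag.

## 4 Capturing Message Passing with Sublinear Treedepth

This section shows that the preceding construction is close to optimal. By (F1) and (F2), it suffices to give a fast strategy for Spoiler.

**Theorem 4.1.** *We have $\mathrm{td}_1(n)=O(n\log\log n/\log n)$. Moreover, for every fixed $k$ there is $c_k>0$ such that $\mathrm{td}_k(n)=O_k(n/(\log n)^{c_k})$.*

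### 4.1 Few Pebbles Make the Color Classes Small

Consider pairs of colored graphs that $k$-WL distinguishes, in which each graph has at most $n$ vertices and at most $s$ vertices of any color. Let $D_k(n,s)$ be the maximum of $D(G,H)$ over these pairs.

**Lemma 4.2.** *For all integers $k\ge1$ and $r\ge2$,*
$$\mathrm{td}_k(n)\le 5n/r+4r^4+O(\log n)+D_k(n,4r^4).$$

*(Proof in Appendix B.1.)* The small classes must be defined without running color refinement to stability, since that is the computation we want to shorten. We use only adjacencies to pebbled vertices and distances in a sparse auxiliary graph.

### 4.2 A Refinement Can Be Searched Faster than It Can Be Replayed

Consider *events* $1,\dots,m$ with hidden truth values. Each event $i$ has a set of *predecessors* among the earlier events. *Testing* $i$ reveals its value at cost $w_i>0$. *Inspecting* $i$ reveals the values of all its predecessors at cost $B$. An event is *critical* if it is false and all its predecessors are true.

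For consecutive intervals $I<J$ of events, let $\operatorname{cov}(I,J)$ be the least total weight of a set that meets every pair $(i,j)\in I\times J$ in which $i$ is a predecessor of $j$. The next lemma is a weighted form of the argument of Hopcroft, Paul and Valiant [1977] and Dymond and Tompa [1985]. It does not require a bound on the number of predecessors.

**Lemma 4.3.** *Let $\Phi$ be a function on intervals with $\Phi(\emptyset)=0$, $\Phi(\{i\})\ge w_i$, and*
$$\Phi(I\cup J)\ge\Phi(I)+\Phi(J)+\operatorname{cov}(I,J)\tag{2}$$
*for all consecutive $I<J$. Let $\ell\ge0$ be an integer. Given a false event, one can find a critical event at cost at most*
$$\frac{4\,\Phi(\{1,\dots,m\})}{\ell+4}+2^{\ell+1}B.$$

*(Proof in Appendix B.2.)* In our application, an event says that Duplicator respects one split of a color class. A critical event lets Spoiler win. An entropy of the splits serves as $\Phi$.

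**Proposition 4.4.** $D_1(n,s)=O\big(n\log(2s)/\log n+s\sqrt n\big)$.

*(Proof in Appendix B.3.)* Lemma 4.2 with $r=\lceil\log n\rceil$ now gives the first bound of Theorem 4.1. Together with Theorem 3.4, this proves Theorem 1.1.

### 4.3 Higher-Order Refinements Can Be Made Sparse

For $k\ge2$, a refinement may involve far more than $n$ splits. A sunflower argument shows that a nearly linear number suffices once a few more vertices are pebbled.

**Proposition 4.5.** *For every $k$ there is $a>0$ such that, for all integers $n,r\ge2$ and $s\ge1$,*
$$D_k(n,s)\le(k+1)^2n/r+(rs)^a\,n/\log n.$$

*(Proof in Appendix C.)* For $s=4r^4$ we have $rs\le r^7$. Taking $r=\lfloor(\log n)^{1/(7a+1)}\rfloor$ here and in Lemma 4.2 gives the second bound of Theorem 4.1.

## 5 Consequences for Architectures

One may try to avoid the lower bound by placing nonlinear steps between walk aggregations, or by using states other than tuples. We consider these two scenarios in turn, with proofs in Appendix D. An invariant *captures MP on $n$ vertices* if it distinguishes all $n$-vertex pairs that color refinement distinguishes.

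### 5.1 Scenario I: Stacking Aggregations

A *walk stack of order $k$* colors pairs $(\mathbf u,\mathbf v)$ of $k$-tuples of vertices. The initial color $\chi_0(\mathbf u,\mathbf v)$ records the equalities and adjacencies among the $2k$ entries. The color $\chi_{\ell+1}(\mathbf u,\mathbf v)$ records, for every nonempty word $c_1\cdots c_t$, the number of sequences
$$\mathbf u=\mathbf u_0,\mathbf u_1,\dots,\mathbf u_t=\mathbf v\qquad\text{with}\qquad\chi_\ell(\mathbf u_{i-1},\mathbf u_i)=c_i\text{ for all }i.$$
The output at depth $\ell$ is the multiset of all colors $\chi_\ell(\mathbf u,\mathbf v)$. This is a higher-order version of the walk refinement of Lichter et al. [2019].

One layer may thus form arbitrary matrices from the current colors, multiply any number of them, and apply an arbitrary function to the resulting entries. For example, order one and depth $h+1$ determine the colored-walk counts of Černý [2025] at height $h$.

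**Corollary 5.1.** *If a walk stack of order $k$ and depth $\ell\ge1$ captures MP on $n$ vertices, then*
$$k\ell=\Omega\big(n/(\log n\log\log n)\big).$$
*Conversely, depth one and order $O(n\log\log n/\log n)$ suffice.*

### 5.2 Scenario II: Arbitrary State Spaces

An *equivariant automaton* has a finite state set $Q$ with an action of $\mathrm{Sym}(n)$. To every graph on $\{1,\dots,n\}$ it assigns real initial and final vectors $\alpha,\omega$, and a transition matrix $M_c$ for every letter $c$. Relabeling the graph by a permutation permutes the coordinates of these objects by the same permutation. The invariant of the automaton is the series $c_1\cdots c_t\mapsto\alpha M_{c_1}\cdots M_{c_t}\omega$.

**Corollary 5.2.** *Suppose all weights of an equivariant automaton are polynomials of degree at most $\sqrt n$ in the entries of the adjacency matrix. If it captures MP on $n$ vertices, then $|Q|\ge2^{\Omega(n/\log n)}$.*

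## 6 Related Work

Homomorphism counts from bounded pathwidth have been characterized by logic [Montacute and Shah, 2024] and by simplicial walks [Černý, 2026]. They are known to be weaker than counts from bounded treewidth [Seppelt, 2024, Theorem 6.4.6]. The caterpillar hierarchy of Černý [2025] is strict by results of Neuen and Seppelt [2026]. These separations concern a fixed width or height, whereas Theorem 1.1 gives the dependence on the input size.

Quantitative work has mostly restricted the number of variables. With two variables, quantifier depth $(1-o(1))n$ can be necessary [Krebs and Verbitsky, 2015]. For $k\ge3$, $k$-WL can need $\Omega(n^{k-1})$ rounds [Curticapean et al., 2026]. Lower bounds that survive an increase in the number of variables appear in Berkholz and Nordström [2023] and Grohe et al. [2023]. Lichter and Vinall-Smeeth [2026] and Curticapean et al. [2026] prove exponential lower bounds on the size of separating graphs of treewidth $k\ge3$. Our lower bound allows separating graphs of nearly linear width and of any size and depth. With unrestricted variables, the general upper bounds on quantifier depth are linear [Pikhurko and Verbitsky, 2011]. We know of no earlier sublinear bound for all pairs distinguished by color refinement.

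Several of our tools come from elsewhere, in addition to the pebbling arguments credited above. The barrier of a circuit is an instance of the energy barrier of a code [Bravyi and Terhal, 2009]. Counting lifts by linear algebra in Lemma 3.3 follows Roberson [2022]. Lemma 4.2 combines the idea of Zemlyachenko's valence reduction [Babai, 1981], complementation between color classes (see, e.g., Kiefer and Neuen [2024]), and the median argument of Emamjomeh-Zadeh et al. [2016]. Proposition 4.4 uses the smaller-half rule of Hopcroft [1971]. Proposition 4.5 adapts the sparsification lemma of Impagliazzo et al. [2001] to group constraints. Passing from symmetry to homomorphism counts through small supports, as in Corollary 5.2, follows the approach of Dawar et al. [2025].

## 7 Conclusion

Replacing message passing with walks on $n$-vertex graphs costs pathwidth $n/(\log n)^{1+o(1)}$. Treedepth of almost the same size also suffices. Thus, in the worst case, the unbounded length of walks gives little advantage. These are asymptotic statements about exact distinguishing power, and they do not predict accuracy on a particular dataset.

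A factor $O((\log\log n)^2)$ remains between our two bounds, and our circuits are obtained by the probabilistic method. For $k\ge2$, we have not determined the exponent of $\log n$.

## A Parity Circuits and Homomorphism Counts

This appendix proves the statements of Section 3. Throughout, $\eta=\delta/3$. We use the standard bound $\sum_{i\le x}\binom Mi\le(eM/x)^x$ for real $0<x\le M$. In particular,
$$\big|\{v\in\mathbb F_2^M:|v|\le2\delta N\}\big|\le(2e/\delta)^{2\delta N}\le e^{N/200}\qquad\text{for }M\le4N.\tag{3}$$

### A.1 Sparse Amplifiers

**Lemma A.1.** *There is an absolute constant $K$ with the following property. Let $N\ge100$ and $N\le M\le6N$, and let $\mathcal S\subseteq\mathbb F_2^M$ have at most $e^{N/100}$ elements. Then there is $R\in\mathbb F_2^{N\times M}$, with at most $K$ ones in each row and column, such that*
$$|Rv|\ge N/4\qquad\text{for all }v\in\mathcal S\text{ with }|v|\ge\eta N.$$

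We call $R$ an *amplifier for $\mathcal S$*.

*Proof.* Choose an odd $d$ with $(1-\eta/3)^d\le0.1$, and put $K=20d^2$. Let each row be a sum of $d$ uniformly random unit vectors, with all $dN$ samples independent.

If $|v|\ge\eta N$, the coordinates of $Rv$ are independent, and each equals one with probability
$$\tfrac12\big(1-(1-2|v|/M)^d\big)\ge0.45.$$
By Hoeffding's inequality, $|Rv|<0.35N$ has probability at most $e^{-N/50}$. The probability that this happens for some such $v\in\mathcal S$ is at most $e^{-N/100}<1/2$.

Call a sample *crowded* if at least $K$ other samples equal it. By Markov's inequality, this has probability at most $d/K$. The expected number of crowded samples is therefore at most $N/20$. With probability at least $1/2$, there are at most $N/10$ of them.

Fix an outcome with both properties, and delete the crowded samples. This changes at most $N/10$ rows and leaves at most $K$ ones in every row and column. ∎

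### A.2 Doubling the Rigidity

*Proof of Lemma 3.2.* We proceed by induction on $j$.

**Base case.** For a uniformly random $\lambda\times\lambda$ matrix $P$ and $v\ne0$, the probability of $|Pv|\le\lambda/4$ is at most $e^{-\lambda/8}$. By (3), some $P$ satisfies $|Pv|>\delta\lambda$ whenever $0<|v|\le\delta\lambda$.

Compute $Y=PX$ using a chain of $\lambda$ copies of each input and a chain of $\lambda$ partial sums for each output. This takes at most $3\lambda^2$ nodes, with fan-in and fan-out at most two. In a fault-free sequence with steps of size at most $\delta\lambda$ on $X$ and $Y$, the input cannot change. Hence the module is $1$-rigid.

**Construction.** Let $j<L$, $f=2^j$ and $N=f\lambda$. Take two copies $\mathcal M_1,\mathcal M_2$ of the $f$-rigid module, with inputs $X_1,X_2$ and outputs $Y_1,Y_2$. Add a list $X$ of $2N$ new inputs and a list $Y$ of $N$ new outputs. Put
$$U=(X,X_1,Y_1),\qquad W=(X,X_1,Y_1,X_2,Y_2).$$
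The nodes of $X_1$, $X_2$ and $Y$ become gates, wired according to
$$X_1=R_1X,\qquad X_2=R_2U,\qquad Y=R_3W.$$
Here $R_1$ and $R_2$ are amplifiers for all vectors of weight at most $2\delta N$. They exist by (3).

The matrix $R_3$ is chosen last. Consider all configurations $z$ of the circuit without $Y$ that have $|z[X]|\le2\delta N$ and at most $4f$ faults. Let $\mathcal S$ be the set of their values $z[W]$.

We add $3N$ nodes in total, which gives the claimed size bound for $j+1$. This bound is at most $9fL^2$. So the number of possible fault sets is at most
$$(9eL^2/4)^{4f}\le(7L^2)^{4f}\le e^{N/200}.$$
Inputs and faults determine a configuration, so (3) gives $|\mathcal S|\le e^{N/100}$. We take $R_3$ to be an amplifier for $\mathcal S$.

Over the whole recursion, a node feeds at most three amplifiers at its own level and at most two at the next level. Hence fan-in stays at most $K$ and fan-out at most $5K$.

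**Rigidity.** Let $z_0,\dots,z_T$ have fewer than $2f$ faults each, with steps of size at most $2\delta N$ on $X$ and $Y$. We repeatedly use the following observation about any of the three layers $Z=RV$:

$(*)$ If $z_t[V]+z_{t'}[V]$ lies in the set for which $R$ is an amplifier, and $d_Z(t,t')\le2\delta N$, then $d_V(t,t')<\eta N$.

Indeed, $z=z_t+z_{t'}$ has fewer than $4f$ faults. Therefore $|R\,z[V]|\le2\delta N+4f<N/4$.

*Step 1: single steps are small.* The sum of two consecutive configurations has its $W$-value in $\mathcal S$. By $(*)$ for $R_3$,
$$d_W(t-1,t)<\eta N\qquad\text{for all }t.\tag{4}$$

*Step 2: the second copy holds the first still.* Call a time *$i$-quiet* if the restriction of its configuration to $\mathcal M_i$ has fewer than $f$ faults, where $X_i$ is regarded as the input. Every time is $1$-quiet or $2$-quiet. We claim that
$$d_U(a,b)<\eta N\qquad\text{if all times in }[a,b]\text{ are }2\text{-quiet}.\tag{5}$$
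The case $b=a$ is trivial. For $b>a$, induction and (4) give $d_U(a,b)<2\eta N\le2\delta N$. By (4), the rigidity of $\mathcal M_2$ applies on $[a,b]$, so $d_{X_2}(a,b)\le\delta N$. Now $(*)$ for $R_2$ proves (5).

*Step 3: the first copy holds the input still.* Let $t_1<\dots<t_m$ be the $1$-quiet times. All times strictly between $t_i$ and $t_{i+1}$ are $2$-quiet. By (4) and (5),
$$d_U(t_i,t_{i+1})<3\eta N=\delta N.$$
Thus the rigidity of $\mathcal M_1$ applies to this subsequence, and $d_{X_1}(t_i,t_h)\le\delta N$ for all $i\le h$.

It follows by induction on $h$ that $d_X(t_i,t_h)<\eta N$. Indeed, the induction hypothesis first gives $d_X(t_i,t_h)<4\eta N\le2\delta N$, and then $(*)$ for $R_1$ applies.

Finally, let $t\le t'$. If $[t,t']$ contains no $1$-quiet time, then (5) bounds $d_X(t,t')$. Otherwise, let $t_i$ and $t_h$ be its first and last $1$-quiet times. By (4) and (5), both $d_X(t,t_i)$ and $d_X(t_h,t')$ are below $2\eta N$. Hence $d_X(t,t')<5\eta N\le2\delta N$. The new module, of width $2N$, is $2f$-rigid. ∎

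*Proof of Theorem 3.1.* Take the module with $j=L$, of width $N=2^L\lambda$. Keep its first input, and turn each further input into a gate that copies the preceding one. Then $z^*[X]$ is the all-ones vector.

A sequence from $0$ to $z^*$ that changes at most one bit at a time has steps of size at most $1\le\delta N$. It moves $X$ by $N>\delta N$ in total. By rigidity, one of its configurations has at least $2^L$ faults. The size bound follows from $\lambda=O(\log L)$. ∎

### A.3 Barriers and Pathwidth

*Proof of Lemma 3.3.* **Color refinement.** Consider the stable colors of $G_0\sqcup G_1$. Degrees identify the anchors and the first anchor. The color of an anchor therefore determines its position on the anchor path. Consequently, the color of any other non-isolated vertex determines the anchor to which it is attached.

Call a gate $g$ *settled* if the vertex $(g,0)$ of $G_0$ differs in color from $(g,1)$ in both graphs. Let $u$ be a node whose successors are all settled, and let $o$ be the zero vector of $B_u$ in $G_0$.

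A vertex with the color of $o$ is attached to the anchor of $B_u$ and is not a leaf. So it is some $\sigma\in B_u$, in one of the two graphs. For each successor $g$ of $u$, it has a neighbor with the color of $(g,0)$ in $G_0$. This neighbor must be $(g,\sigma[g])$, so $\sigma[g]=0$.

If $u$ is a gate, the parity condition also forces $\sigma[u]=0$. Then $(u,1)$ has no neighbor with the color of $o$ in either graph, and $u$ is settled. By induction in reverse topological order, all gates are settled. For $u=u_0$ we obtain $\sigma=0$, which is not a vertex of $B_{u_0}$ in $G_1$. Thus the color of $o$ does not occur in $G_1$.

**Separating graphs.** Collapsing each block to one vertex gives homomorphisms from $G_0$ and $G_1$ to a common graph $\bar G$. If $F$ separates them, some $\psi\colon F\to\bar G$ has different numbers of lifts to $G_0$ and to $G_1$.

A lift to $G_b$ assigns a bit $\xi_y$ to each vertex $y$ over a block $A_g$, and a vector $\sigma_x\in\mathbb F_2^{\partial u}$ to each vertex $x$ over a block $B_u$. Edges over anchors impose no condition. The lifts are exactly the solutions of
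$$\sum_{g\in\partial u}\sigma_x[g]=b\cdot[u=u_0]\qquad\text{for }x\text{ over }B_u,$$
$$\sigma_x[g]+\xi_y=0\qquad\text{for }xy\in E(F)\text{ with }x\text{ over }B_u\text{ and }y\text{ over }A_g.$$
The system for $b=0$ is the homogeneous version of the system for $b=1$. Their numbers of solutions differ, so the latter is inconsistent. Hence the equations of some vertex set $V'$ and some edge set $E'$ sum to $0=1$. Comparing coefficients gives:

- (a) For $x$ over $B_u$ and $g\in\partial u$, the number of $E'$-edges from $x$ to vertices over $A_g$ is odd exactly when $x\in V'$.
- (b) Every vertex over a block $A_g$ has even degree in $E'$.
- (c) An odd number of vertices of $V'$ lie over $B_{u_0}$.

Order $V(F)$ by first appearance in an optimal path decomposition, and let $P_t$ be the first $t$ vertices. A vertex of $P_t$ is a *boundary vertex* if it has a neighbor outside $P_t$. All boundary vertices lie in the first bag that contains the $(t+1)$-st vertex. So there are at most $\mathrm{pw}(F)$ of them.

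Let $z_t[u]$ be the parity of the number of vertices of $V'\cap P_t$ over $B_u$. Then $z_0=0$, and each step changes at most one bit. By (1) and (a), a gate $g$ is a fault of $z_t$ exactly when an odd number of edges $xy\in E'$ have $x\in P_t$ and $y$ over $A_g$. By (b) and (c), the last configuration is $z^*$.

Suppose $g$ is a fault of $z_t$. Then some $y$ over $A_g$ has an odd number of $E'$-neighbors in $P_t$. By (b), it also has an $E'$-neighbor outside $P_t$. If $y\in P_t$, then $y$ is a boundary vertex over $A_g$. Otherwise, one of its $E'$-neighbors is a boundary vertex over a block $B_u$ with $g\in\partial u$. Each boundary vertex accounts in this way for at most $\kappa$ gates. Hence $z_t$ has at most $\kappa\cdot\mathrm{pw}(F)$ faults. ∎

*Proof of Theorem 3.4.* For the circuits of Theorem 3.1, the value $\kappa$, the block sizes and the degrees are bounded. The two graphs have the same order, at most $C'2^LL\log L$ for a constant $C'$. Choose the largest $L$ for which this bound is at most $n$, and pad with isolated vertices. Then $2^L=\Omega(n/(\log n\log\log n))$, and Lemma 3.3 applies. ∎

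## B Fast Strategies for Color Refinement

### B.1 Reduction to Small Color Classes

*Proof of Lemma 4.2.* Let $k$-WL distinguish the $n$-vertex graphs $G$ and $H$. Put $\Delta=4r^3$ and $s=r\Delta$.

Call a split of a class into two parts *large* if both parts have at least $r$ vertices. The quantity $\sum_C\max(|C|-r,0)$, summed over the classes of a partition, never increases under refinement. A large split decreases it by $r$. So any chain of refinements contains at most $n/r$ large splits. We select a tuple $S=(S_1,S_2,S_3)$ in $G$ in three stages.

*1. Few edges.* The *type* of a vertex records its equalities and adjacencies to the entries of $S_1$. Start with $S_1$ empty. Append a vertex $x$ whenever $N(x)$ splits at least $r$ type classes or makes a large split of one. This stops after at most $2n/r$ steps. Then every vertex $x$ satisfies
$$\sum_C\min\big(|C\cap N(x)|,\,|C\setminus N(x)|\big)\le r^2.\tag{6}$$

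Consider the $C\times C'$ block of the adjacency matrix $A$. Let $\mu$ be its number of minority entries. Let $e_1$ and $e_2$ be the sums of the numbers of minority entries of its individual rows and columns, respectively. For independent uniform $x,x'\in C$ and $y,y'\in C'$,
$$\frac{\mu}{|C||C'|}\le\Pr[A_{xy}\ne A_{x'y'}]\le\Pr[A_{xy}\ne A_{xy'}]+\Pr[A_{xy'}\ne A_{x'y'}]\le\frac{2e_1+2e_2}{|C||C'|}.$$
Complement every block in which ones form a strict majority, without creating loops. Summing over ordered pairs $(C,C')$ and using (6), the resulting graph has degree sum at most $4r^2n$.

*2. Small degrees.* Let $S_2$ list the vertices of degree greater than $\Delta$ in this graph. There are at most $n/r$ of them. Delete their edges, and call the result $G'$.

*3. Small classes.* Start with $S_3$ empty. Partition the vertices by their component in $G'$ and their $G'$-distances to the entries of $S_3$.

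Suppose a class $C$ has more than $s$ vertices. Choose $x$ in its component minimizing $\sum_{v\in C}\operatorname{dist}(x,v)$. Every vertex of $C\setminus\{x\}$ is closer to some neighbor of $x$ than to $x$. So some neighbor $y$ is closer to at least $s/\Delta=r$ vertices of $C$. Distances to $x$ and $y$ differ by at most one, so minimality implies that $y$ is farther from at least as many.

Appending $x$ and $y$ to $S_3$ therefore produces a large split. The process stops with $|S_3|\le2n/r$ and all classes of size at most $s$.

*The strategy.* Spoiler pebbles $S$ in at most $5n/r$ rounds, and Duplicator answers with a tuple $S'$. Let $G^\circ$ be $G'$, with each vertex colored by its equalities and $G$-adjacencies to $S$ and its $G'$-distances to $S_3$, possibly infinite. Define $H^\circ$ from $(H,S')$ by the same rules, complementing the same pairs of types as in $G$.

The new edge relation has a quantifier-free definition from the pebbled tuple. Each color has a definition of depth $O(\log n)$, by repeatedly halving distances. These definitions are the same for both graphs. By (F1), it remains to prove
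$$D(G^\circ,H^\circ)\le s+2+D_k(n,s).$$

The original adjacency of two distinct vertices is determined by their new colors and new adjacency, by the same rule in both graphs. So every partial isomorphism from $G^\circ$ to $H^\circ$ is one from $G$ to $H$. By (F3), $k$-WL distinguishes $G^\circ$ and $H^\circ$.

Call a vertex *near* if its color contains a finite distance, and *far* otherwise. No edge of $G^\circ$ or $H^\circ$ joins the two kinds. In $G^\circ$, every near color class and every far component has at most $s$ vertices.

The far part of $G^\circ$ is described up to isomorphism by a sentence of depth at most $s+2$. This sentence states the number of far vertices, and how many of them lie in a component of each isomorphism type with at most $s$ vertices. If the two far parts are not isomorphic, we are done.

Otherwise, $k$-WL distinguishes the near parts, since Duplicator could combine a winning strategy there with an isomorphism of the far parts. If some color multiplicity differs, Spoiler wins in one round. If not, both near parts have color classes of size at most $s$. A sentence of depth at most $D_k(n,s)$ distinguishes them, and we restrict its quantifiers to the near colors. ∎

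### B.2 Finding a Critical Event

*Proof of Lemma 4.3.* The *task on an interval $I$* is the following: given a false $i\in I$, find a false $j\in I$ with $j\le i$ that has no false predecessor in $I$. Let $T(I)$ be its optimal worst-case cost, with $T(\emptyset)=0$. We prove by induction on $\ell$ that every interval satisfies
$$T(I)\le h_\ell\,\Phi(I)+a_\ell,\qquad h_\ell=\frac4{\ell+4},\qquad a_\ell=2B(2^\ell-1).$$
For $\ell=0$, test all of $I$ and return its first false event. By (2), this costs at most $\Phi(I)$.

For the induction step, let $I$ be nonempty and write $\Phi=\Phi(I)$. Let $p$ end the shortest prefix of $I$ whose potential exceeds $\Phi/2$. Write $I=I_1\cup\{p\}\cup I_2$ in order, and put $I_1^+=I_1\cup\{p\}$ and $e=\operatorname{cov}(I_1^+,I_2)$. By the choice of $p$ and by (2),
$$\Phi(I_1),\,\Phi(I_2)\le\Phi/2,\qquad\Phi(I_1)+\Phi(I_2)\le\Phi-e.$$

From a known false event in $I_1^+$, we can finish at cost at most $B+T(I_1)$. We inspect $p$ if that is the given event, and then solve the task on $I_1$ if needed. Call this *descending*. If $i\in I_1^+$, we descend at once. For $i\in I_2$, we have two strategies.

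*Without a cut.* Solve the task on $I_2$ and inspect the result. If it has a false predecessor in $I_1^+$, descend; otherwise return it. This gives
$$T(I)\le T(I_1)+T(I_2)+2B.\tag{7}$$

*With a cut.* Test a cover $Z\subseteq I$ of weight $e$. If an event of $Z\cap I_1^+$ is false, descend. Otherwise, let $j\in I_2$ be the first false event of $Z\cup\{i\}$, and inspect it. If $j$ has a false predecessor in $I_1^+$, descend.

In the remaining case, solve the task on $I_2$ from $j$, obtaining $j'\le j$. If $j'=j$, it has no false predecessor in $I_1^+$. If $j'<j$, then $j'\notin Z$, so all its predecessors in $I_1^+$ lie in $Z$ and are true. In both cases $j'$ solves the task on $I$. This gives
$$T(I)\le e+\max\big(T(I_1),T(I_2)\big)+2B.\tag{8}$$

Write $h=h_\ell\le1$. If $e\ge h\Phi/4$, then (7) gives $T(I)\le h(1-h/4)\Phi+a_{\ell+1}$. Otherwise, (8) gives $T(I)\le\frac34h\Phi+a_{\ell+1}$. Finally,
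$$\tfrac34h\le h(1-h/4)=\frac{4(\ell+3)}{(\ell+4)^2}\le h_{\ell+1}.\qquad∎$$

**Using the lemma in the game.** We may assume that every color has the same multiplicity in $G$ and $H$, since otherwise Spoiler wins in one round. Until he wins, the pebbled pairs then extend to a color-preserving bijection $\pi$.

Our events are properties of $\pi$, and one of them is known to be false for every $\pi$. Spoiler tests and inspects events by pebbling enough vertices to determine the answers. He runs the search and then inspects its output. If he has not won by then, take any $\pi$ extending the final position. All answers agree with $\pi$, so the output is critical for $\pi$.

It therefore suffices to verify the following property: *if an event is critical for $\pi$, then $\pi$ is not a partial isomorphism on the vertices pebbled to inspect that event.*

### B.3 The Entropy of the Splits

*Proof of Proposition 4.4.* Work in $G\sqcup H$, and regard $\pi$ as an involution exchanging the two graphs. Call the initial color classes *cells*. Each has at most $2s$ vertices.

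*The splits.* We refine the partition into cells one split at a time. Every class carries a *name*, which is a vertex set. Initially each cell is its own name. When a class with name $P$ is split, a smaller part $X$ becomes its own name, with *parent* $P$. The other part keeps the name $P$. Thus the class named $P$ equals $P$ minus its pairwise disjoint children. In particular, the indicator of every class is a linear combination of indicators of names.

If the partition is not equitable, there are consequently a class $C_i$ and a name $Z_i$ such that $|N(v)\cap Z_i|$ is not constant on $C_i$. Split $C_i$ into the vertices attaining one particular value and the rest. Let $X_i$ be the new name and $P_i$ its parent.

The final partition is equitable, so it refines the stable colors. Some class therefore has different sizes in $G$ and $H$, and hence so does some name. This name is not a cell, so it is one of the $X_i$.

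*The events.* Event $i$ says that $\pi(X_i)=X_i$. Testing it costs $w_i=|X_i|$. The event of the unbalanced name is always false.

The predecessors of $i$ are the events of $P_i$ and $Z_i$, where these are not cells, and all earlier events with parent $P_i$. To inspect $i$, Spoiler pebbles all vertices of $G$ in the cells containing $X_i$ and $Z_i$. So $B=2s$.

If $i$ is critical, then $\pi$ preserves $C_i$ and $Z_i$, but maps some $v\in X_i$ into $C_i\setminus X_i$. Then $v$ and $\pi(v)$ have different numbers of neighbors in $Z_i$. Hence $\pi$ is not a partial isomorphism on the inspected cells.

*The potential.* For $i\in I$, let $b_i(I)\le2$ count the events of $P_i$ and $Z_i$ that lie in $I$. Let $W_i(I)$ be the total weight of the events in $I$ with parent $P_i$, including $i$. Define
$$\Phi(I)=\sum_{i\in I}w_i\Big(1+b_i(I)+\log\frac{W_i(I)}{w_i}\Big).$$

To verify (2), merge consecutive intervals $I<J$. If the event of $P_j$ or $Z_j$ lies in $I$ for some $j\in J$, put $j$ into the cover. The increase of $b_j$ pays for it. Next, suppose the children of one parent have total weights $x>0$ in $I$ and $y>0$ in $J$. Put the lighter side into the cover. The logarithmic terms increase by
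$$x\log\frac{x+y}{x}+y\log\frac{x+y}{y}\ge\min(x,y),$$
which pays for that side. All predecessor pairs between $I$ and $J$ are now covered.

To bound the total potential, distribute the $i$-th summand equally over $X_i$, and use $W_i(I)\le|P_i|$. The names containing a given vertex form a chain $Y_0\supset\dots\supset Y_t$, where $Y_0$ is a cell and each name is the parent of the next. Sizes at least halve along this chain. The vertex therefore receives at most
$$3t+\sum_{h=1}^t\log\frac{|Y_{h-1}|}{|Y_h|}\le4\log(2s).$$
So the total potential is at most $8n\log(2s)$. Lemma 4.3 with $\ell=\lfloor\frac12\log n\rfloor$ completes the proof. ∎

## C Sparse Higher-Order Refinements

This appendix proves Proposition 4.5. Put $q=k+1$ and $\nu=qs^2$. As before, all color multiplicities agree in $G$ and $H$. We first construct a short list of constraints from $G$ alone, and then use it in the game.

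**Constraints.** For a set $T$ of colors, let $G[T]$ be the subgraph induced by those colors. Let $\mathrm{Sym}_T$ be the group of color-preserving permutations of its vertices. A *constraint* is a subgroup of $\mathrm{Sym}_T$ with *scope* $T$, where $1\le|T|\le q$.

Given the list stored so far, let $\Gamma(T)\le\mathrm{Sym}_T$ consist of the permutations whose restrictions satisfy all stored constraints with scope contained in $T$. Let $\Gamma^*(T)$ consist of the automorphisms of $G[T]$ in $\Gamma(T)$. For $\emptyset\ne T\subseteq U$ with $|U|\le q$, we have $\Gamma^*(U)|_T\le\Gamma(T)$. Call $(T,U)$ *open* if this inclusion is strict. We use two operations.

- To *process* an open pair $(T,U)$, choose a minimal $T'\subseteq T$ such that $(T',U)$ is open, and store $\Gamma^*(U)|_{T'}$. We call $U$ the *support* of this constraint.
- To *pin* a color, store the trivial group on that color.

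Every stored group is *indecomposable*: it is not the direct product of its restrictions to two nonempty complementary parts of its scope. For a pin this is vacuous. For a processed pair, minimality would make such a product equal to $\Gamma(T_1)\times\Gamma(T_2)\supseteq\Gamma(T')$, contrary to openness.

A constraint with scope $T$ is *live* until another constraint with scope contained in $T$ is stored. While live, it equals $\Gamma(T)$. Live constraints have distinct scopes.

**Sparsification.** A *sunflower* is a family of sets whose pairwise intersections all equal one set, its core. More than $j!(p-1)^j$ distinct sets of size $j$ contain a sunflower with $p$ members [Erdős and Rado, 1960]. Put $e_1=\nu$, and for $2\le j\le q$ put
$$p_j=rs\,e_{j-1},\qquad d_j=j!\,p_j^{\,j},\qquad e_j=e_{j-1}+\nu d_j(e_{j-1}+1).$$
All these numbers are $(rs)^{O_k(1)}$. Starting from the empty list, repeat the first applicable step below until neither applies.

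1. Suppose some color lies in at least $d_j$ live scopes of size $j\ge2$, and take the least such $j$. Choose a sunflower of $p_j$ of these scopes. Its core $K$ is nonempty. Pin all colors of $K$, and then process $(T\setminus K,T)$ for every member $T$.
2. Process any open pair.

**Lemma C.1.** *The procedure is well defined and terminates with no open pair. It stores at most $e_qn$ constraints, at most $\nu$ per scope. The pinned colors contain at most $q^2n/r$ vertices of $G$.*

*Proof.* In step 1, let $\Gamma$ be the live group on a member $T$ before the step, and put $P=T\setminus K\ne\emptyset$. Some $\gamma\in\Gamma|_P\le\Gamma(P)$ has no extension in $\Gamma$ that is trivial on $K$. Otherwise $\Gamma=\Gamma|_K\times\Gamma|_P$. Pinning $K$ and processing the other members leave $\Gamma(P)$ unchanged. After pinning, $\Gamma^*(T)$ is a subgroup of $\Gamma$ that is trivial on $K$. So $(P,T)$ is open when it is processed.

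Indecomposability also shows that $\Gamma$ is nontrivial on each color of $K$. Thus every stored constraint, including a pin, strictly shrinks $\Gamma(\cdot)$ on its scope. Since $|\mathrm{Sym}_T|\le2^\nu$, each scope is used at most $\nu$ times. In particular, the procedure terminates.

No color ever lies in more than $d_j$ live scopes of size $j\ge2$. Indeed, a step that creates scopes of size $j$ begins with all these counts below $d_j$, and the scopes created in one step are pairwise disjoint.

Let $E_j$ count the stored constraints with scope size at most $j$. Then $E_1\le\nu n$. For $j\ge2$, consider the last constraint on each used scope of size $j$. At most $d_jn$ of these are live at the end. Each of the others stops being live when a constraint with smaller scope is stored, and one such constraint ends at most $d_j$ of them. Hence
$$E_j\le E_{j-1}+\nu d_j(E_{j-1}+n),$$
and $E_j\le e_jn$ by induction.

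Step 1 at size $j$ stores at least $p_j$ constraints of smaller scope size. It therefore occurs at most $E_{j-1}/p_j\le n/(rs)$ times, and each time it pins fewer than $q$ colors. Summing over $j$ and multiplying by $s$ gives the last claim. ∎

*Proof of Proposition 4.5.* Spoiler first pebbles all vertices of the pinned colors. Number the constraints $1,\dots,m$, with scopes $T_i$. We define sets $\Lambda_i$ of bijections from $V(G[T_i])$ to $V(H[T_i])$.

For a pin, $\Lambda_i$ contains only the pebbled bijection. Let $\Lambda_{<i}(U)$ be the set of color-preserving isomorphisms $\varphi\colon G[U]\to H[U]$ with $\varphi|_{T_j}\in\Lambda_j$ for all $j<i$ such that $T_j\subseteq U$. For a processed constraint with support $U$, put $\Lambda_i=\Lambda_{<i}(U)|_{T_i}$. Write $\Lambda(U)=\Lambda_{<m+1}(U)$.

A nonempty intersection of left cosets is a left coset of the intersection of their groups. A restriction of a left coset is a left coset of the restricted group. By induction, each $\Lambda_i$ is empty or a left coset of the $i$-th stored group. Likewise, $\Lambda(U)$ is empty or a left coset of the final $\Gamma^*(U)$.

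Suppose $\Lambda(U)$ were nonempty for all $|U|\le q$. For nonempty $T\subseteq U$, we have $\Lambda(U)|_T\subseteq\Lambda(T)$. No pair is open, so both sets are cosets of $\Gamma(T)$, and they are equal.

Duplicator could then play the $q$-pebble game forever. She keeps a member of $\Lambda(T)$ extending the pebbled pairs, where $T$ is the set of pebbled colors. When she chooses her bijection, at most $q-1$ pairs are pebbled. On each color $y$, she plays according to an extension of her map in $\Lambda(T\cup\{y\})$. This contradicts (F3).

Hence some $\Lambda(U)$ is empty. Add an index $m+1$ with scope and support $U$, and with $\Lambda_{m+1}=\emptyset$.

Event $i$ says that $\pi|_{T_i}\in\Lambda_i$. Event $m+1$ is always false. Pins are true and have no predecessors. The predecessors of any other event are the earlier events whose scopes lie in its support. There are at most $2^q\nu$ of them. Spoiler tests an event by pebbling its scope and inspects it by pebbling its support, so we take $w_i=B=qs$.

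If $i$ is critical with support $U$, then $\pi|_U$ is not an isomorphism. Otherwise it would belong to $\Lambda_{<i}(U)$, and $i$ would be true.

Finally, let $\Phi(I)$ be $qs$ times the sum of $|I|$ and the number of predecessor pairs within $I$. This satisfies (2), and its total value is $(rs)^{O_k(1)}n$. Lemma 4.3 with $\ell=\lfloor\frac12\log n\rfloor$ and Lemma C.1 give the stated bound. ∎

## D Walk Stacks and Weighted Automata

A *labeled graph* here has two $k$-tuples of labeled vertices, with repetitions allowed. On a target graph, it defines the matrix whose $(\mathbf u,\mathbf v)$-entry counts the homomorphisms sending the labels to $\mathbf u$ and $\mathbf v$. Entrywise products correspond to identifying equal labels. Matrix products correspond to identifying the second tuple of each factor with the first tuple of the next. If an identification creates a loop, the matrix is zero. Summing all entries gives the unlabeled homomorphism count.

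*Proof of Corollary 5.1.* Fix $G$ and $H$, and regard each such matrix as one function on $V(G)^{2k}\sqcup V(H)^{2k}$. For $p\ge2k$, consider labeled graphs with a path decomposition whose bags have size at most $p$ and contain all labeled vertices. Let $\mathcal A_p$ be the linear span of their functions.

The space $\mathcal A_p$ contains the constants. It is closed under entrywise products, by concatenating decompositions. Moreover, a matrix product of any number of members of $\mathcal A_p$ lies in $\mathcal A_{p+2k}$. To see this, concatenate the decompositions and add the two outer tuples to every bag. An identified vertex occurs in consecutive factors and in all bags of each, so this is a path decomposition.

The indicators of the colors $\chi_0$ are polynomials in equality and adjacency indicators, and lie in $\mathcal A_{2k}$. The color $\chi_{\ell+1}$ records entries of matrix products of the indicators of $\chi_\ell$. Since the domain is finite, each indicator of $\chi_{\ell+1}$ is an entrywise polynomial in finitely many such products. By induction, the indicators of $\chi_\ell$ lie in $\mathcal A_{2k(\ell+1)}$.

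If the outputs on $G$ and $H$ differ, summing the entries of some indicator thus yields a separating graph of pathwidth below $2k(\ell+1)$. Theorem 3.4 gives the lower bound.

Conversely, let $F$ of pathwidth below $k$ separate two $n$-vertex graphs. After adding isolated vertices if necessary, it has a path decomposition $\beta_0,\dots,\beta_t$ with $t\ge1$ and exactly $k$ vertices per bag. Order each bag as a tuple. Let $M_i[\mathbf u,\mathbf v]$ indicate that $(\beta_{i-1},\beta_i)\mapsto(\mathbf u,\mathbf v)$ is a well-defined homomorphism on $F[\beta_{i-1}\cup\beta_i]$. This entry is a function of $\chi_0(\mathbf u,\mathbf v)$. The entries of $M_1\cdots M_t$ sum to the homomorphism count from $F$, so the output at depth one determines this count. Now apply Theorem 1.1. ∎

*Proof of Corollary 5.2.* Let $n$ be large, and put $k=\lfloor\mathrm{pw}_1(n)/4\rfloor$. By Theorem 1.1, we have $2k+2\sqrt n\le\mathrm{pw}_1(n)\le n-2$. Suppose $|Q|<\binom nk$.

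We use the following fact: for large $n$ and $1\le k\le n/4$, every subgroup of $\mathrm{Alt}(n)$ of index below $\binom nk$ contains the pointwise stabilizer of some set of fewer than $k$ points [Dixon and Mortimer, 1996, Theorem 5.2A]. Every $\mathrm{Alt}(n)$-orbit $O\subseteq Q$ is therefore the image of an equivariant map $\rho_O$ from the injective $k$-tuples. All fibers of $\rho_O$ have the same size.

Expand the weight of a word as a sum over state sequences, and group these by their sequences of orbits. Up to a constant factor, each group is a sum over sequences of tuples. Its transition factors have the form
$$f(\mathbf u,\mathbf v)=M_c[\rho_O(\mathbf u),\rho_{O'}(\mathbf v)],$$
extended by zero to non-injective tuples. The initial and final factors are treated in the same way.

Write $f(\mathbf u,\mathbf v)$ in its unique multilinear form in the edge variables. Each coefficient is indexed by $\mathbf u$, $\mathbf v$ and at most $\sqrt n$ edges, and the coefficients are invariant under $\mathrm{Alt}(n)$. An index involves at most $n-2$ vertices, so they are also invariant under $\mathrm{Sym}(n)$. Hence $f$ is a linear combination of injective homomorphism counts from labeled graphs on at most $2k+2\sqrt n$ vertices. By Möbius inversion, the same holds with ordinary homomorphism counts.

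Using one bag per factor, the weight of every word is now a linear combination of homomorphism counts from graphs of pathwidth below $\mathrm{pw}_1(n)$. So the automaton does not capture MP. An automaton that does must therefore have $|Q|\ge\binom nk\ge(n/k)^k$, which is $2^{\Omega(n/\log n)}$ by Theorem 1.1. ∎
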